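# Mutual Perceptron Learning Without a Margin: Unequal Steps Give $\Theta(T^{2/3})$ Mistakes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the mutual perceptron algorithm of Wang and Gasser, a teacher and a learner who disagree move their weight vectors by equal amounts. This paper asks whether the amounts should be equal. When no margin is assumed, equal steps turn out to be the only choice for which the mistake rate can fail to vanish. Let the steps be $\lambda$ and $\mu$, and let $\delta=|\lambda-\mu|/(\lambda+\mu)$. For $N$ agents in dimension $n\ge 11$, the expected number of mistakes on the worst sequence of $T$ unit instances is
$$\Theta\Big(\min\big\{T,\ n^{1/3}(NT/\delta)^{2/3}\big\}\Big),$$
with absolute constants. The upper bound holds in every dimension and assumes neither a margin nor an instance distribution. No algorithm that learns from a fixed teacher has such a guarantee. The main tool is a many-dimensional analogue of the inequality behind the maximum overhang problem. We also show that, with unequal steps, the agents reach full agreement on every finite instance space, while on the sphere their mistake rate tends to zero but their concept never settles.

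**Keywords:** Mutual learning, Perceptron algorithm, Mistake bounds, Martingales, Language evolution

## 1. INTRODUCTION

Agents that need a common concept do not always have an authority to supply one. Wang and Gasser [12] proposed that such agents teach each other. Two perceptrons are drawn at random, one as teacher and one as learner, and if they label an instance differently then both are corrected. Their convergence theorem leaves three difficulties.

1. It assumes that $\gamma\le |w\cdot x|\le\beta$ throughout the game, with $\beta/\gamma\le 3/2$. This is a condition on weight vectors that have not yet been computed.
2. In a rich world, instances come arbitrarily close to every decision boundary, so there is no margin $\gamma$.
3. Single-agent theory offers no substitute. Without a margin, a learner facing a fixed linear teacher can be forced by binary search to err on half of the rounds in expectation. This is so even in the plane, and even on a sequence fixed in advance (see [8]).

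A population, however, is free to move its concept away from troublesome instances. The rule of [12] cannot use this freedom. Its two corrections cancel, so the sum of the weight vectors never changes, and this sum determines the only concept on which the agents could agree.

We therefore ask what happens when the teacher and the learner yield by different amounts. Do the agents still come to agree, how many mistakes does it take, and does their concept settle? We find that every mistake now moves the sum by a small random step, and that this alone removes the need for a margin.

## 2. FRAMEWORK OF MUTUAL LEARNING WITH UNEQUAL STEPS

There are $N\ge2$ agents, and the framework has four elements.

**Concept.** Agent $i$ holds a vector $w_i\in\mathbb R^n$ and gives an instance $x$ the label $y_i=\operatorname{sgn}(w_i\cdot x)$, where $\operatorname{sgn}(0)=-1$.

**Instances.** The world supplies unit vectors $x_1,x_2,\dots$. The instances and initial weights are arbitrary but are chosen before play. They may be random, provided they are independent of the draws of agents.

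**Interaction.** In round $t$, an ordered pair of distinct agents is drawn uniformly and independently of the past. The first is the teacher and the second is the learner. A *mistake* occurs if they label $x_t$ differently.

**Adaptation.** After a mistake, with $y$ the teacher's label,
$$w_{\rm learner}\leftarrow w_{\rm learner}+\lambda y x_t,\qquad w_{\rm teacher}\leftarrow w_{\rm teacher}-\mu y x_t. \tag{1}$$
Here $\lambda,\mu\ge0$ are not both zero. Rescaling the weights, we assume throughout that
$$\lambda+\mu=1,\qquad \delta=|\lambda-\mu|.$$

Let $I_t$ be the indicator of a mistake in round $t$. For a horizon $T$, write $M=\mathbb E\sum_{t\le T}I_t$. We call $S=\sum_i w_i$ the *pooled vector*, and write $S_t$ for its value after round $t$. Whenever all agents agree on $x$, their common label is $\operatorname{sgn}(S\cdot x)$.

### 2.1 Comments

**An equivalent description.** We may draw the unordered pair first, which already determines $I_t$. A fair coin then assigns the steps $\lambda$ and $\mu$ to its members. On a mistake, a member $i$ with step $s_i$ replaces $w_i$ by $w_i-s_iy_ix_t$. All proofs use this description.

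**Production of instances.** In [12] the teacher chooses a label and then produces an instance to fit it. Apart from ties, replacing $x_t$ by $-x_t$ changes neither $I_t$ nor the update. Our game is thus the one in which the teacher orients the world's next instance to fit its label.

**Closely related work: interacting perceptrons.** Metzler, Kinzel and Kanter [9] studied mutual learning on Gaussian instances in the limit of infinite dimension. They observed that the sum is conserved and found a nonzero stationary angle between the agents. They also let different *agents* have different rates, in which case a weighted sum is conserved. In (1) the rates belong to the *roles*, and the sum moves. For one perceptron with a fixed teacher, an error rate decaying roughly as $T^{-1/3}$ is known under the uniform distribution [1]. We know of no earlier sublinear mistake bound for mutual perceptron learning on arbitrary instance sequences.

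### 2.2 Two example scenarios

**Equal steps.** The case $\delta=0$ is the algorithm of [12].

**A teacher who does not yield.** In the case $\mu=0$, each learner applies the ordinary perceptron rule. With $n=1$, $x_t=1$ and weights $\pm\frac12$, this is the voter model [6]. The martingale in Lemma 2(a) below generalizes the familiar one for that model.

## 3. A SINGLE WALK AMONG HYPERPLANES

We first consider one random walk. In each round a hyperplane is announced, and the walker may either rest or take a random unit step perpendicular to it. The next lemma says that if the hyperplanes are fixed in advance, a walker who steps mostly when close to the announced hyperplane must rest nearly all the time.

The one-dimensional ancestor of the lemma is due to Paterson, Peres, Thorup, Winkler and Zwick [10, Lemma 5.10]. They showed that $T$ local mean-preserving moves give a unit mass a variance of $O(T^{2/3})$. Florescu, Peres and Rácz [5] treated moves at single sites of $\mathbb Z^n$. Our moves act on entire slabs in arbitrary directions, and we use a different argument. The idea of measuring a set of supporting slopes comes from the Aleksandrov maximum principle, in the parabolic form of Krylov and Tso (see [11]). The random linear perturbation is in the spirit of [7].

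**Lemma 1.** *Fix unit vectors $x_1,\dots,x_T\in\mathbb R^n$, a point $Z_0$, and $K\ge1$. Let $Z_t=Z_{t-1}+I_t\varepsilon_tx_t$, where $I_t\in\{0,1\}$ and $\varepsilon_t$ is a fair sign given $I_t$ and the past. Put*
$$M=\mathbb E\sum_t I_t,\qquad M_K=\mathbb E\sum_t I_t\mathbf 1\{|Z_{t-1}\cdot x_t|\le K\}.$$
*Then $M_K\le M/4+9\,n^{1/3}(KT)^{2/3}$.*

**Proof.** Let $\chi_t(z)=\mathbf 1\{|z\cdot x_t|\le K\}$. Define functions backwards in time by $u_T(z)=-\|z-Z_0\|^2/4$ and
$$u_{t-1}(z)=\max\Big\{u_t(z),\ \chi_t(z)+\tfrac12u_t(z+x_t)+\tfrac12u_t(z-x_t)\Big\}.$$
Given the past and either value of $I_t$, the mean of $I_t\chi_t(Z_{t-1})+u_t(Z_t)$ is at most $u_{t-1}(Z_{t-1})$. Orthogonality of martingale increments gives $\mathbb E\|Z_T-Z_0\|^2=M$. Summing over $t$, we get
$$M_K-M/4\le u_0(Z_0). \tag{2}$$

To bound the right side, define the convex functions
$$\varphi_t(p)=\sup_z\,[u_t(z)+p\cdot z].$$
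We have $\varphi_T(p)=p\cdot Z_0+\|p\|^2$, and the recursion gives $\varphi_t\le\varphi_{t-1}\le\varphi_t+1$. So every $\varphi_t$ is finite and continuous. Let $B_t$ be the open set on which $\varphi_{t-1}>\varphi_t$. Since $u_0(Z_0)+p\cdot Z_0\le\varphi_0(p)$,
$$u_0(Z_0)\le\|p\|^2+\sum_{t}\mathbf 1\{p\in B_t\}\qquad\text{for every }p. \tag{3}$$

We claim that $B_t$ is thin in the direction $x=x_t$. If $p\in B_t$, there is a point $z$ with
$$\chi_t(z)+\tfrac12\sum_{\pm}\big[u_t(z\pm x)+p\cdot(z\pm x)\big]>\varphi_t(p).$$
Each bracket is at most $\varphi_t(p)$. Hence $|z\cdot x|\le K$, and each bracket exceeds $\varphi_t(p)-2$. Using the point $z\pm x$ in the supremum defining $\varphi_t(p\pm4x)$ gives
$$\varphi_t(p\pm4x)>\varphi_t(p)+2\pm4\,z\cdot x.$$
Equivalently,
$$\frac{\varphi_t(p)-\varphi_t(p-4x)}4<z\cdot x-\frac12,\qquad \frac{\varphi_t(p+4x)-\varphi_t(p)}4>z\cdot x+\frac12 .$$

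Suppose that $p'=p+sx$, with $s\ge8$, also lies in $B_t$, and let $z'$ be its corresponding point. By convexity, the slope of $\varphi_t$ from $p$ to $p+4x$ is at most its slope from $p'-4x$ to $p'$. Therefore $z'\cdot x>z\cdot x+1$.

These inner products lie in $[-K,K]$, so every progression $\{p+8kx:k\in\mathbb Z\}$ contains at most $2K+1$ points of $B_t$. Integrating over the offset of the progression, we see that $B_t$ meets each line parallel to $x$ in a set of length at most $8(2K+1)\le24K$.

Now let $p$ be a centered Gaussian vector with independent coordinates of variance $\sigma^2$. Conditioning on its component perpendicular to $x_t$ gives
$$\Pr(p\in B_t)\le \frac{24K}{\sigma\sqrt{2\pi}}\le\frac{10K}{\sigma}.$$
Averaging (3) yields $u_0(Z_0)\le n\sigma^2+10KT/\sigma$. For $\sigma=(5KT/n)^{1/3}$, this equals $3n^{1/3}(5KT)^{2/3}\le9n^{1/3}(KT)^{2/3}$. The lemma follows from (2). □

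## 4. MUTUAL LEARNING WITH UNEQUAL STEPS FOR MULTIPLE AGENTS

### 4.1 Proof of the mistake bound

The plan is to apply Lemma 1 to the pooled vector. We need to know that it moves like the walk above, and that most mistakes occur on instances nearly perpendicular to it.

**Definition 1.** The *spread* of the population is
$$V=\sum_i\|w_i-S/N\|^2=\sum_i\|w_i\|^2-\|S\|^2/N,$$
and $V_0$ is its initial value. Up to normalization, this is the sum of distances used in [12].

**Definition 2.** If the pair $\{i,j\}$ is drawn in round $t$, its *gap* is $g_t=|w_i\cdot x_t|+|w_j\cdot x_t|$, computed before the update.

**Lemma 2.** *(a) We have $S_t=S_{t-1}+\delta I_t\varepsilon_tx_t$, where $\varepsilon_t$ is a fair sign given the past, the instance and the unordered pair. In particular, $\mathbb E\|S_T-S_0\|^2=\delta^2M$.*

*(b) $\mathbb E\sum_{t\le T}I_tg_t\le M+\mathbb EV_0$.*

**Proof.** Consider a mistake with $y_i=1$ and $y_j=-1$. The pooled vector changes by $(s_j-s_i)x_t=\pm\delta x_t$, and the coin decides the sign. This proves (a).

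The quantity $\|w_i\|^2$ changes by $s_i^2-2s_i|w_i\cdot x_t|$, and likewise for $j$. Each step has mean $\frac12$. Averaged over the coin, the change in $V$ is therefore
$$\lambda^2+\mu^2-g_t-\delta^2/N\le1-g_t.$$
Summing and using $V\ge0$ proves (b). □

**Lemma 3.** $\mathbb E\sum_{t\le T}I_t\,|S_{t-1}\cdot x_t|\le N(M+\mathbb EV_0)$.

**Proof.** Condition on the past and on $x_t$. Let $P$ and $Q$ be the sets of agents with labels $1$ and $-1$. Given that a mistake occurs, the pair is uniform on $P\times Q$. Its mean gap is then
$$\frac1{|P|}\sum_{i\in P}|w_i\cdot x_t|+\frac1{|Q|}\sum_{j\in Q}|w_j\cdot x_t|\ \ge\ \frac{|S_{t-1}\cdot x_t|}N .$$
Now apply Lemma 2(b). □

**Theorem 1.** *If $\delta>0$, then for all initial weights and every fixed sequence of unit instances in $\mathbb R^n$,*
$$M\le 46\,n^{1/3}(NT/\delta)^{2/3}+V_0/2 .$$

**Proof.** By Lemma 2(a), Lemma 1 applies to $Z_t=S_t/\delta$. Take $K=4N/\delta$. A mistake not counted in $M_K$ has $|S_{t-1}\cdot x_t|>4N$, so Lemma 3 gives $M-M_K\le(M+V_0)/4$. Adding the bound of Lemma 1,
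$$M\le M/2+V_0/4+9\cdot4^{2/3}\,n^{1/3}(NT/\delta)^{2/3}.$$
Since $18\cdot4^{2/3}<46$, the theorem follows. □

### 4.2 Analysis of the bound

We now show that the dependence on each of $T$, $N$, $n$ and $\delta$ is best possible. The idea is that after $M$ mistakes a typical weight vector has length only about $1+\delta\sqrt M/N$. Updates of constant size prevent vectors of that length from lining up closely, so further mistakes must follow.

Lemmas 4–6 use the following setting, in which $\delta=0$ is allowed.

**Assumption 1.** The dimension is $11$. The instances and the initial weight vectors are independent and uniform on the unit sphere.

Almost surely no weight vector is ever zero. Write $\theta_{ij}$ for the angle between $w_i$ and $w_j$.

**Definition 3.** Let $\ell$ be the average of $\|w_i\|$ over the agents. Let $r$ be the average of $\theta_{ij}/\pi$ over pairs, which is the probability of a mistake in the next round.

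**Definition 4.** Let $d_{ij}=\inf_{s\ge0}\|w_i-sw_j\|$ and $f_{ij}=\max(d_{ij},d_{ji})^{-2}$. Let $f$ be the average of $f_{ij}$ over pairs.

We write $\ell_t,r_t,f_t$ for the values just before round $t$. Thus $M=\mathbb E\sum_{t\le T} r_t$. The first lemma limits the lengths of the weight vectors.

**Lemma 4.** $\mathbb E\sum_{t\le T}\ell_t\le11(M+N)+T\,(1+\delta\sqrt M/N)$.

**Proof.** Let $x$ be uniform on the sphere and let $e$ be a unit vector. By symmetry, $\mathbb E[\operatorname{sgn}(e\cdot x)\,x]=\alpha e$, where $\alpha=\mathbb E|e\cdot x|\ge\mathbb E(e\cdot x)^2=1/11$. For fixed weights it follows that
$$\mathbb E\big[|w_i\cdot x|\,\mathbf 1\{y_i\ne y_j\}\big]=\tfrac12\mathbb E\big[(y_i-y_j)\,w_i\cdot x\big]=\frac \alpha2\Big(\|w_i\|-\frac{w_i\cdot w_j}{\|w_j\|}\Big).$$
This expression is nonnegative and vanishes when $i=j$. Hence
$$\mathbb E[I_tg_t\mid\text{past}]\ge\frac \alpha{N^2}\sum_{i,j}\Big(\|w_i\|-\frac{w_i\cdot w_j}{\|w_j\|}\Big)\ge \alpha\Big(\ell_t-\frac{\|S_{t-1}\|}N\Big).$$
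Sum over $t$ and apply Lemma 2(b) with $V_0\le N$. Finally, Lemma 2(a) gives $\mathbb E\|S_{t-1}\|\le N+\delta\sqrt M$. □

The next lemma says that mistakes keep the agents from becoming too closely aligned.

**Lemma 5.** $\mathbb E\sum_{t\le T}r_tf_t\le48M+6N$.

**Proof.** Fix the current weights and a pair $\{i,j\}$. Suppose that the drawn pair contains at least one of $i$ and $j$, say $i$. The two pairs involve at most three agents, so we can choose a three-dimensional subspace $U$ containing their weight vectors. Let $\zeta$ be the distance from the instance $x$ to $U$. For $v\in U$ and $b\in\mathbb R$,
$$\|v+bx\|\ge\zeta\max(\|v\|,|b|). \tag{4}$$
Indeed, projecting on $U^\perp$ gives the bound $\zeta|b|$. Also $\|v+bx\|^2\ge\|v\|^2-(v\cdot x)^2\ge\zeta^2\|v\|^2$.

Suppose a mistake occurs, and let primes denote updated values. For $s\ge0$ we have $w_i'-sw_j'=(w_i-sw_j)+bx$, where
$$b=\begin{cases}-y_is_i&\text{if $j$ was not drawn},\\ -y_i(s_i+s\,s_j)&\text{if $j$ was drawn}.\end{cases}$$
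By (4), $d_{ij}'\ge\zeta d_{ij}$ and $d_{ij}'\ge\zeta s_i$. Applying (4) to $w_j'-sw_i'$ also gives $d_{ji}'\ge\zeta d_{ji}$. Thus $f_{ij}'\le\zeta^{-2}f_{ij}$ for both outcomes of the coin. For at least one outcome $s_i\ge\frac12$, and then $f_{ij}'\le4\zeta^{-2}$. The average of $f_{ij}'$ over the coin is therefore at most $\zeta^{-2}(f_{ij}/2+2)$.

Whether the drawn pair makes a mistake depends only on the direction of the projection of $x$ on $U$. That direction is independent of $\zeta$. Representing $x$ as a normalized Gaussian vector gives $\zeta^{-2}=1+X_3/X_8$, where $X_3$ and $X_8$ are independent chi-squared variables with 3 and 8 degrees of freedom. So $\mathbb E\zeta^{-2}=1+3/6=3/2$.

Let $q_{ij}$ be the probability of a mistake involving $i$ or $j$. We have shown that
$$\mathbb E[f_{ij}'-f_{ij}\mid\text{past}]\le q_{ij}\,(3-f_{ij}/4). \tag{5}$$

Let $q_i$ be the probability of a mistake involving $i$. The triangle inequality for angles gives $\sum_{k<l}\theta_{kl}\le(N-1)\sum_k\theta_{ik}$, so $q_{ij}\ge q_i\ge r/N$. On the other hand $\sum_iq_i=2r$, so the average of $q_{ij}$ over pairs is at most $4r/N$. Averaging (5) yields
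$$\mathbb E[f_{t+1}-f_t\mid\text{past}]\le\frac{12\,r_t}N-\frac{r_tf_t}{4N}.$$

Initially, $d_{ij}$ is at least the distance from $w_i$ to a three-dimensional subspace that contains $w_j$ and is chosen independently of $w_i$. Hence $\mathbb Ef_1\le3/2$, and by induction every $f_t$ is integrable. Summing the last inequality and using $f_{T+1}\ge0$ proves the lemma. □

From here on, $c$ and $C$ denote positive absolute constants that may change from line to line, and $N/0=\infty$.

**Lemma 6.** *Under Assumption 1, $M\ge c\min\{T,(NT/\delta)^{2/3}\}$.*

**Proof.** Before any round $t\le N/8+1$, at most $N/4$ agents have played. With probability at least $\frac12$, neither of the drawn agents has played, and their labels are then independent fair signs. Hence $M\ge\frac14\min\{T,N/8\}$. This settles the case $T\le N/8$. In the remaining case we have
$$N\le32M\le32T. \tag{6}$$

Taking $s=\|w_i\|/\|w_j\|$ in Definition 4 shows that $d_{ij}\le\|w_i\|\theta_{ij}$. Therefore
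$$1\le f_{ij}\,(\|w_i\|+\|w_j\|)^2\,\theta_{ij}^2 .$$
Take fifth roots and average over pairs. Hölder's inequality with weights $\frac15,\frac25,\frac25$ gives $1\le f\,(2\ell)^2(\pi r)^2$, that is,
$$1\le4\pi^2\,(r_tf_t)\;r_t\;\ell_t^2 .$$
Now take fourth roots, sum over $t$, and take expectations. Hölder's inequality with weights $\frac14,\frac14,\frac12$ gives
$$T^4\le4\pi^2\Big(\mathbb E\sum_tr_tf_t\Big)\,M\,\Big(\mathbb E\sum_t\ell_t\Big)^2 .$$
By Lemmas 4 and 5 and by (6), the right side is at most $CM^2T^2(1+\delta\sqrt M/N)^2$. Hence
$$T\le C\,\big(M+\delta M^{3/2}/N\big).$$
One of the two terms in parentheses is at least $T/(2C)$, and the lemma follows. □

We can now state the main result. Its condition on the initial weights allows every coordinate to be as large as the total step.

**Theorem 2.** *Let $N\ge2$, $n\ge11$, $T\ge1$ and $0\le\delta\le1$. Let $M^*$ be the supremum of $M$ over all sequences of $T$ unit instances in $\mathbb R^n$ and all initial weights with $\|w_i\|^2\le n$. Then*
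$$c\,R\le M^*\le47\,R,\qquad\text{where } R=\min\big\{T,\ n^{1/3}(NT/\delta)^{2/3}\big\}.$$

**Proof.** The upper bound is trivial if $R=T$. Otherwise $T>n(N/\delta)^2$, so $R\ge n(N/\delta)^2\ge nN\ge V_0$, and Theorem 1 gives the bound.

For the lower bound, take $b=\min\{\lfloor n/11\rfloor,T\}$ disjoint blocks of 11 coordinates. Give every agent an independent uniform unit vector in each block and zeros elsewhere, so that $\|w_i\|^2=b\le n$. Devote $\lfloor T/b\rfloor\ge T/(2b)$ rounds to uniform instances from each block, and fill any remaining rounds at the end arbitrarily.

Play in one block does not change the other blocks. By Lemma 6, the expected number of mistakes is at least
$$c\,b\min\Big\{\frac T{2b},\Big(\frac{NT}{2b\delta}\Big)^{2/3}\Big\}\ge\frac c2\min\big\{T,\ b^{1/3}(NT/\delta)^{2/3}\big\}.$$
If $b=T$, the last minimum is $T$. Otherwise $b\ge n/22$. In both cases we get a constant multiple of $R$. Some fixed choice of instances and initial weights does at least as well as this average. □

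### 4.3 Does the concept settle?

A vanishing mistake rate does not imply a limiting concept. We use two classical results to decide when there is one.

* **Perceptron cycling theorem** [2]. For every finite $Y\subset\mathbb R^n$ there is a constant $B$ with the following property. If $v_{k+1}=v_k+h_k$, with $h_k\in Y$ and $v_k\cdot h_k\le0$ for all $k$, then $\|v_k\|\le\|v_0\|+B$ for all $k$.
* **Martingale dichotomy** [4, Section 4.3]. Almost surely, a real martingale with bounded increments either has a finite limit, or has upper limit $+\infty$ and lower limit $-\infty$.

**Theorem 3.** *Let $\delta>0$, fix the initial weights, and let the game run forever. Almost surely the fraction of rounds with a mistake tends to zero, and one of the following holds:*

1. *There are only finitely many mistakes.*
2. *For Lebesgue-almost every $v\in\mathbb R^n$, the number $S_t\cdot v$ changes sign infinitely often.*

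*If the instances come from a fixed finite set $X$, the first alternative holds almost surely. If they are moreover i.i.d. with support $X$, all agents eventually agree on all of $X$.*

*If the instances are i.i.d. uniform on the sphere, $n\ge3$, and the initial weights are nonzero and do not all have the same direction, the second alternative holds almost surely.*

**Proof.** Let $m_T=\sum_{t\le T}I_t$. By Theorem 1, $\sum_k\mathbb E\,m_{2^k}/2^k<\infty$. So $m_{2^k}/2^k\to0$ almost surely, and monotonicity gives $m_T/T\to0$.

For each $v$, the process $S_t\cdot v$ is a martingale with bounded increments. By Fubini's theorem, almost surely the dichotomy holds for almost every $v$. Suppose there are infinitely many mistakes. If $S_t\cdot v$ converges, then $x_t\cdot v\to0$ along the rounds with mistakes. The vectors $v$ with this last property form a linear subspace, and it is proper because $\|x_t\|=1$. This gives the second alternative.

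Let $X$ be finite. Every update of $w_i$ adds a vector $h=-s_iy_ix_t$ from a finite set, and $w_i\cdot h\le0$. By the cycling theorem, $\|S_T\|$ has a deterministic bound independent of $T$. Since $\delta^2M=\mathbb E\|S_T-S_0\|^2$, the expected total number of mistakes is finite. Under i.i.d. sampling with support $X$, any state with a disagreement on $X$ is almost surely followed by another mistake. The final state therefore has no such disagreement.

Finally, consider uniform instances. As long as two agents have different directions, another mistake almost surely occurs, say between $i$ and $j$. Since $n\ge3$, its instance $x$ is almost surely outside the span of $w_i$ and $w_j$. The updated vectors are then nonzero, and for every $s>0$,
$$w_i'-sw_j'=(w_i-sw_j)-y_i(s_i+s\,s_j)\,x\ne0 .$$
So two agents again have different directions, and the mistakes never stop. □

Under the second alternative, almost no instance ever receives a permanent unanimous label, although the agents agree in all but a vanishing fraction of their exchanges.

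### 4.4 Discussion

First, the instances cannot be allowed to depend on the current weights. Take $n\ge3$ and start as in the last part of Theorem 3. An adversary who sees the weights can draw $x_t$ uniformly from the instances on which the agents are not unanimous. The argument just given shows that this set always has positive measure. Each round is then a mistake with probability at least $2/N$.

Second, the $T^{2/3}$ upper bound does not require all pairs of agents to meet. Suppose the pair $\{i,j\}$ is drawn with probability $p_{ij}$, the pairs with $p_{ij}>0$ form a connected graph, and a fair coin assigns the roles. Let $L$ be the Laplacian with these edge weights, let $G$ be its pseudoinverse, and put $\Phi=\sum_{i,j}G_{ij}\,w_i\cdot w_j\ge0$. (Potentials built from a graph Laplacian are familiar from multitask perceptrons [3].)

A round adds $\eta_ix_t$ to each $w_i$. Given the past and $x_t$, we have $\mathbb E\eta=-Ly/4$ and $\|\eta\|^2\le I_t$, where $y$ is the vector of labels. The mean change in $\Phi$ is therefore at most
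$$-\frac12\Big(\sum_i|w_i\cdot x_t|-\frac{S\cdot x_t}N\sum_iy_i\Big)+\|G\|\,\mathbb EI_t .$$
Whenever a mistake is possible, $|\sum_iy_i|\le N-2$, so the first term is at most $-|S\cdot x_t|/N$. Lemma 3 thus holds with right side $N(\|G\|M+\Phi_0)$. Repeating the proof of Theorem 1 with $K=4N\|G\|/\delta$ gives
$$M\le46\,n^{1/3}\big(N\|G\|T/\delta\big)^{2/3}+\frac{\Phi_0}{2\|G\|}.$$

## 5. CONCLUSION AND FUTURE WORK

We have determined the worst-case number of mistakes of mutual perceptron learning without a margin, up to absolute constants, for every ratio of the two steps and every dimension $n\ge11$. Equal steps can give a linear number of mistakes. Any imbalance gives order $T^{2/3}$, and the bound is smallest when only one party yields. The price is that the concept keeps changing for as long as mistakes continue.

Three questions remain. Our lower bound does not cover dimensions 2 to 10. We have not determined the best dependence on the network in Section 4.4. Finally, for uniform instances we conjecture that the direction of $S_t$, viewed on a logarithmic time scale, converges in law to a Brownian motion on the sphere whose speed does not depend on $N$.
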